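# A Sharp Threshold for the Weight of Adversarial Risk

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial training minimizes the standard risk plus $\lambda$ times an adversarial risk. Suggala et al. (2019) showed that when a robust Bayes classifier exists, the population minimizers are Bayes optimal for every $\lambda\ge0$. We determine how far this extends to empirical minimizers. Over all measurable functions on a bounded domain, their worst-case excess standard risk converges to exactly $(1-2\lambda)_+$ for the usual adversarial risk, and to $(1-\lambda)_+/(1+\lambda)$ for the label-preserving one. Equal weighting of clean and adversarial examples is therefore exactly critical for the usual risk. For every hypothesis class containing the constants, the limit is $0$, this same curve, or $1$, and two shattering dimensions decide which. Above the threshold we find the rate of convergence for every such class, up to one logarithm. At the threshold itself the rate can be arbitrarily worse.

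## 1 Introduction

Robust classifiers are commonly trained on a weighted combination of clean and perturbed examples. Goodfellow et al. (2015) give the perturbed examples weight $\lambda=1/2$, and Madry et al. (2018) give them weight $\lambda=1$. Suggala et al. (2019) study the whole family of objectives, along with a variant that counts a perturbation only if it preserves the label of a base classifier. They prove that, for every $\lambda\ge0$, the minimizers over all measurable functions are Bayes optimal. This needs a margin condition for the usual risk and a Bayes optimal base classifier for the variant. Their theorems concern population risks, and they caution that empirical risks may behave differently.

Most finite-sample theory treats $\lambda=1$. Montasser et al. (2019) show that VC classes are robustly learnable, although robust empirical risk minimization can fail. Hanneke and Shaeiri (2026) obtain the optimal rates in terms of the VC dimension by aggregating many minimizers. These bounds say nothing about the class of all measurable functions. Xu and Mannor (2012) derive generalization from robustness through covering numbers of the input space. Closest to our work, Attias et al. (2022) show that for noiseless, robustly realizable data, the sample complexity of achieving low *standard* risk is governed by a dimension that can be far below the VC dimension. They also show that this requires an improper learner.

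A second line of work concerns label noise. Sanyal et al. (2021) and Paleka and Sanyal (2023) show that interpolating noisy labels forces a large adversarial risk. For a graph total variation penalty, García Trillos and Murray (2017) separate overfitting from consistency by the order of magnitude of the penalty, without locating a critical constant. To our knowledge, no earlier result identifies how much adversarial weight is needed to prevent overfitting.

A small example shows what is at stake. Suppose the inputs lie in a region of diameter $\epsilon$, and a fraction $\alpha<1/2$ of the labels are flipped. The Bayes classifier pays about $\alpha$. A classifier that memorizes the sample makes no clean errors and can be attacked everywhere, so it pays $\lambda$. Memorization can thus win whenever $\lambda<1/2$. We show that this example gives the exact worst case under a weak condition on the hypothesis class, and that no class of infinite VC dimension containing the constants escapes it.

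**Contributions.** In Section 4 we compute the limiting excess risk of empirical minimizers for every class containing the constants, every $\lambda$, and both definitions of adversarial risk. The critical weights are $1/2$ and $1$. In Section 5 we give upper and lower bounds on the rates, and show that different dimensions govern the regimes $\lambda<1/2$, $\lambda=1/2$ and $\lambda>1/2$. In Section 6 we show that the threshold $1/2$ persists for the logistic loss. All proofs are in the Appendix.

## 2 Preliminaries

Let $P$ be a distribution on $\mathcal X\times\{-1,1\}$, where $\mathcal X\subseteq\mathbb R^d$, and let $(x_i,y_i)_{i\le n}$ be an i.i.d. sample. Let $\mathcal F$ be a class of classifiers $f:\mathbb R^d\to\{-1,1\}$ that contains both constants. We write $R(f)=P(f(x)\ne y)$ and let $R^*$ be the Bayes risk. The letters $c,C$ denote positive absolute constants. As usual, we assume that the suprema we write are measurable.

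Let $B(x)$ be the closed ball of radius $\epsilon>0$ around $x$ in a given norm. We say that $f$ **fits** $(x,y)$ if $f(x)=y$, and that $f$ **holds** $(x,y)$ if $f=y$ throughout $B(x)$.

**Usual adversarial risk.** The empirical version of the objective $R+\lambda G_{\rm adv}$ of Suggala et al. is

$$
J_{n,\lambda}(f)=\frac1n\sum_{i=1}^n\ell_\lambda(f;x_i,y_i),\qquad
\ell_\lambda(f;x,y)=\begin{cases}0&f\text{ holds }(x,y),\\ \lambda& f\text{ fits but does not hold }(x,y),\\ 1&f\text{ does not fit }(x,y).\end{cases}
$$

Thus $J_{n,0}$ is the clean training error and $J_{n,1}$ is the robust training error. Let $\mathcal P$ be the set of distributions satisfying their *margin condition* within $\mathcal F$: some Bayes rule $f^*\in\mathcal F$ is constant on $B(x)$ for almost every $x$. We study

$$
\mathcal E_n(\lambda)=\sup_{P\in\mathcal P}\ \mathbb E\sup_{f\in\arg\min_{\mathcal F}J_{n,\lambda}}\big(R(f)-R^*\big).
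$$

Minimizers exist because $J_{n,\lambda}$ takes finitely many values.

**Label-preserving adversarial risk.** Fix a base classifier $g\in\mathcal F$. We say that $f$ **$g$-holds** $x$ if $f(z)=g(x)$ for all $z\in B(x)$ with $g(z)=g(x)$. The empirical version of their objective $R+\lambda R_{\rm adv}$ is

$$
J^g_{n,\lambda}(f)=J_{n,0}(f)+\frac\lambda n\,\#\{i: f(x_i)=g(x_i)\text{ and }f\text{ does not }g\text{-hold }x_i\}.
$$

We define $\mathcal E_n^g(\lambda)$ in the same way, with the supremum over all $P$ for which $g$ is a Bayes rule.

## 3 Robust Shattering

Our results depend on whether a class can realize arbitrary labels while being robust on neither, one, or both of the two label values.

**Definition 1.** Each of the following is the supremum of $|S|$ over finite sets $S\subseteq\mathcal X$ with the stated property.

- $v_0$: every labeling of $S$ is fit by some $f\in\mathcal F$.
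- $v_1$: there is a sign $s$ such that every labeling of $S$ is fit by some $f\in\mathcal F$ that holds the points labeled $s$.
- $v_2$: every labeling of $S$ is held by some $f\in\mathcal F$.
- $v_g$: for every $A\subseteq S$, some $f\in\mathcal F$ $g$-holds the points of $A$ and differs from $g$ at all points of $S\setminus A$.

We have $1\le v_2\le v_1\le v_0$ and $1\le v_g\le v_0$. Here $v_0$ is the VC dimension, and $v_2$ is the dimension used by Montasser et al. (2019) and Attias et al. (2022). Two examples show that the gaps can be large.

**All measurable functions.** Here $v_0=|\mathcal X|$. The dimensions $v_1$ and $v_2$ are the largest sizes of subsets of $\mathcal X$ with pairwise distances above $\epsilon$ and above $2\epsilon$, respectively, and $v_g\le2v_1$. On an infinite bounded domain, only $v_0$ is infinite.

**Halfspaces.** On the Euclidean unit ball with $\epsilon\le1$, we have $v_0=d+1$ and $v_1\le25/\epsilon^2$. Indeed, for a set of size $m$ as in the definition of $v_1$, shifting the offset shows that every labeling satisfies $y_i(w^\top x_i+b)\ge\epsilon/2$ for some $\|w\|\le1$ and $|b|\le3/2$. Summing over $i$ and averaging over labelings gives $m\epsilon/2\le\frac52\sqrt m$.

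## 4 Threshold for Bayes Optimality

Our main result gives the large-sample behavior of empirical minimizers for every class.

**Theorem 1.** *Let $\lambda\ge0$.*

1. **(Usual risk).**
$$
\lim_{n\to\infty}\mathcal E_n(\lambda)=\begin{cases}0& v_0<\infty,\\ (1-2\lambda)_+& v_1<\infty=v_0,\\ 1& v_1=\infty.\end{cases}
$$
2. **(Label-preserving risk).**
$$
\lim_{n\to\infty}\mathcal E^g_n(\lambda)=\begin{cases}0& v_0<\infty,\\ (1-\lambda)_+/(1+\lambda)& v_g<\infty=v_0,\\ 1& v_g=\infty.\end{cases}
$$

The class studied by Suggala et al., on an infinite bounded domain, falls in the middle case. For the $0/1$ loss, their Theorem 3 therefore extends to empirical minimizers if and only if $\lambda\ge1/2$. Their Theorem 1 extends if and only if $\lambda\ge1$. The label-preserving risk needs more weight because it charges nothing at a memorized wrong label.

The lower bounds use a constant rate of label noise, so they also satisfy the condition $|P(y=1|x)-\frac12|>\gamma$ used in that paper.

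The theorem concerns the worst minimizer, but the failure cannot in general be repaired by breaking ties. Let $\mathcal F$ consist of the constants and the classifiers that are positive on a finite set. Draw $x$ uniformly from a ball of diameter $\epsilon$, with $P(y=-1|x)=\alpha\in(\lambda,1/2)$. With probability tending to one, interpolation beats both constants. Then *every* minimizer has excess risk $1-2\alpha$.

### 4.1 Generalization at the Critical Weight

The upper bounds in Theorem 1 come from two inequalities that need no margin condition.

**Theorem 2.** *Let $P$ be any distribution on $\mathcal X\times\{-1,1\}$.*

1. **(Usual risk).** *If $n\ge v_1$, then*
$$\mathbb E\sup_{f\in\mathcal F}\big[R(f)+R^*-J_{n,0}(f)-J_{n,1}(f)\big]\le C\sqrt{v_1/n}.$$
2. **(Label-preserving risk).** *If $g$ is a Bayes rule and $n\ge v_g$, then*
$$\mathbb E\sup_{f\in\mathcal F}\big[R(f)-J^g_{n,1}(f)\big]\le C\sqrt{v_g/n}.$$

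The first part says that test error plus Bayes error is at most clean training error plus robust training error, up to a vanishing term. This holds even when the class can interpolate every sample.

## 5 Rates of Convergence

We now turn to finite samples. Write $L(v)=\log(en/v)$. Each bound below assumes that $n$ is at least as large as the dimensions appearing in it.

**Theorem 3.**

1. **(Lower bounds).** *For all $\lambda\ge0$,*
$$\mathcal E_n(\lambda)\ge c\Big(\sqrt{\frac{v_2}n}+\frac{v_1}n\Big),\qquad \mathcal E^g_n(\lambda)\ge c\sqrt{\frac{v_g}n}.$$
2. **(At and above the threshold).** *We have $\mathcal E_n(\lambda)\le C\sqrt{v_1/n}$ for $\lambda\ge1/2$, and $\mathcal E^g_n(\lambda)\le C\sqrt{v_g/n}$ for $\lambda\ge1$.*
3. **(Above the threshold).** *For $\lambda>1/2$ and $\kappa=\min\{2\lambda-1,1\}$,*
$$\mathcal E_n(\lambda)\le C\Big(\sqrt{\frac{v_2}n}+\frac{v_1L(v_1)+v_2L(v_2)^2}{\kappa n}\Big).$$
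4. **(Below the threshold).** *For $0<\lambda\le1/2$, the same bound holds with $v_0$ in place of $v_1$ and $\kappa=\lambda$.*

Since $vL(v)^2\le C\sqrt{vn}$, the term $v_2L(v_2)^2$ can be dropped when $\lambda$ is fixed. The rate for $\lambda>1/2$ is then $\sqrt{v_2/n}+v_1/n$ for every class, up to one logarithm in the second term. The label-preserving rate for $\lambda\ge1$ is determined up to constants.

Every distribution on a set witnessing $v_2$ belongs to $\mathcal P$. By the classical VC lower bound (Devroye and Lugosi, 1995), no algorithm improves on the order $\sqrt{v_2/n}$. Adversarial training with a fixed $\lambda>1/2$ is thus minimax optimal for large $n$, up to a factor that does not depend on the class.

### 5.1 Importance of the Threshold in Finite Samples

The next result shows that the changes of dimension in Theorem 3 are necessary.

**Theorem 4.**

1. **(Below the threshold).** *Let $\lambda=1/2-\delta$ with $\delta\in(0,1/2]$. If $\mathcal F$ shatters $N$ points of $\mathcal X$ forming a set of diameter at most $\epsilon$, then $\mathcal E_n(\lambda)\ge\delta/4$ whenever $16/\delta^2\le n\le\delta N/16$. Moreover, for $N\ge C/\delta^3$ there is a class with $v_0=N+1$ and $v_1=v_2=2$ such that $\mathcal E_n(\lambda)\ge c\delta^2N/n$ for all $n\ge N$.*
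2. **(Critical window).** *For every $D\ge1$ there is a bounded Euclidean domain on which the class of all measurable functions has $v_2=1$, $v_1=D+1$, and*
$$\mathcal E_n(\lambda)\ge c\min\Big\{\sqrt{\frac Dn},\ \frac{D}{(2\lambda-1)n}\Big\}\qquad\text{for all }\lambda\in[\tfrac12,1],\ n\ge CD.$$

For halfspaces, reaching a small constant excess risk therefore takes $\Omega(d)$ samples when $\lambda<1/2$, and $O(1/\epsilon^2)$ samples when $\lambda\ge1/2$.

By the second part, the choice $\lambda=1/2$ can lose a factor $\sqrt{v_1/v_2}$ at all large sample sizes, and the critical window has width of order $\sqrt{v_1/n}$, up to logarithms. The quantity $2\lambda-1$ plays the role of the noise margin in the rates of Massart and Nédélec (2006), except that here the learner chooses it.

## 6 Logistic Loss

Let $\phi(u)=\log(1+e^{-u})$. For $\lambda\in[0,1]$, the logistic version of the usual objective is

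$$
\frac1n\sum_{i=1}^n\Big[(1-\lambda)\phi(y_if(x_i))+\lambda\sup_{z\in B(x_i)}\phi(y_if(z))\Big].\tag{1}
$$

We minimize it over all measurable scores $f:\mathbb R^d\to[-\infty,\infty]$, with $0\cdot\infty=0$. A score predicts $1$ exactly where it is positive.

**Theorem 5.** *Let $\mathcal X$ be bounded with nonempty interior, and let $\lambda\in[0,1]$. Minimizers of (1) exist, and the sign of each minimizes $J_{n,\lambda}$ over all measurable classifiers. Their worst-case excess risk under the margin condition converges to $(1-2\lambda)_+$.*

In particular, the upper bounds on $\mathcal E_n(\lambda)$ in Theorem 3 apply to these minimizers.

## 7 Summary and Future Work

At the population level, Bayes optimality holds for every adversarial weight. For empirical minimizers over rich classes, it requires weight $1/2$ for the usual risk and weight $1$ for the label-preserving risk. We computed the exact loss below these weights and nearly exact rates above them.

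Our guarantees concern the standard risk. The adversarial risk of a minimizer can remain large even for VC classes (Montasser et al., 2019). We have not closed the logarithmic gap in Theorem 3. We also leave open the logistic loss with $\lambda>1$ or with the label-preserving risk.

## References

- N. Alon, S. Hanneke, R. Holzman, S. Moran. A theory of PAC learnability of partial concept classes. *FOCS*, 2021.
- N. Alon, S. Hanneke, S. Moran, T. Waknine. Uniform convergence at optimal rate and scale. arXiv:2610.24336, 2026.
- N. Alon, R. Livni, M. Malliaris, S. Moran. Private PAC learning implies finite Littlestone dimension. *STOC*, 2019.
- I. Attias, S. Hanneke, Y. Mansour. A characterization of semi-supervised adversarially robust PAC learnability. *NeurIPS*, 2022.
- L. Bungert, N. García Trillos, R. Murray. The geometry of adversarial training in binary classification. *Information and Inference*, 2023.
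- A. Chambolle. Total variation minimization and a class of binary MRF models. *EMMCVPR*, 2005.
- L. Devroye, G. Lugosi. Lower bounds in pattern recognition and learning. *Pattern Recognition*, 1995.
- R. Dudley. Central limit theorems for empirical measures. *Annals of Probability*, 1978.
- N. García Trillos, R. Murray. A new analytical approach to consistency and overfitting in regularized empirical risk minimization. *European Journal of Applied Mathematics*, 2017.
- I. Goodfellow, J. Shlens, C. Szegedy. Explaining and harnessing adversarial examples. *ICLR*, 2015.
- S. Hanneke, A. Shaeiri. Adversarially robust PAC learning with optimal VC rates. arXiv:2609.24260, 2026.
- G. Higman. Ordering by divisibility in abstract algebras. *Proceedings of the London Mathematical Society*, 1952.
- T. Liang, A. Rakhlin, K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. *COLT*, 2015.
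- A. Madry, A. Makelov, L. Schmidt, D. Tsipras, A. Vladu. Towards deep learning models resistant to adversarial attacks. *ICLR*, 2018.
- P. Massart, É. Nédélec. Risk bounds for statistical learning. *Annals of Statistics*, 2006.
- O. Montasser, S. Hanneke, N. Srebro. VC classes are adversarially robustly learnable, but only improperly. *COLT*, 2019.
- D. Paleka, A. Sanyal. A law of adversarial risk, interpolation, and label noise. *ICLR*, 2023.
- A. Sanyal, P. Dokania, V. Kanade, P. Torr. How benign is benign overfitting? *ICLR*, 2021.
- A. S. Suggala, A. Prasad, V. Nagarajan, P. Ravikumar. Revisiting adversarial risk. *AISTATS*, 2019. arXiv:1806.02924.
- H. Xu, S. Mannor. Robustness and generalization. *Machine Learning*, 2012.
- L.-Y. Zou. The optimal sample complexity of agnostic PAC learning for partial concept classes. arXiv:2611.27946, 2026.

## Appendix A. Proof of Theorem 1

The lower bound in the middle case needs care. A class may be able to hold a few points only when it behaves well off the sample, so an arbitrary interpolator need not be a minimizer. We use Ramsey's theorem to pass to a homogeneous set, a device also used for learning lower bounds by Alon et al. (2019).

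### A.1 Intermediate Results

We treat both risks together. Let the reference rule $\eta$ be the constant $1$ for the usual risk and $g$ for the label-preserving risk. At each $x$, a classifier $f$ writes one letter:

- $\mathsf a$ if $f$ holds $(x,1)$, respectively $g$-holds $x$;
- $\mathsf b$ in all other cases with $f(x)=\eta(x)$;
- $\mathsf d$ if $f$ holds $(x,-1)$, a letter used only for the usual risk;
- $\mathsf c$ in all other cases with $f(x)\ne\eta(x)$.

The letter and the label determine the loss. On an ordered finite set, $f$ writes a word.

**Lemma 1.** *Suppose $v_0=\infty$. There are a set of words $\mathcal L$ and an integer $Q$ with the following properties.*

1. *For every $N$ there is an ordered shattered set $S_N$ of size $N$ such that, on each $k$-element subset, $\mathcal F$ writes exactly the words of $\mathcal L$ of length $k$.*
2. *Every $w\in\mathcal L$ splits into at most $Q$ single positions and at most $Q+1$ intervals, called stretches. The word stays in $\mathcal L$ if we insert into each stretch any number of letters that already occur in it.*
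3. *$\mathcal L$ is closed under deleting letters.*

*Proof.* Order a large shattered set, and color each $k$-element subset by the set of words that $\mathcal F$ writes on it. Apply the finite Ramsey theorem for $k=1,\dots,N$. This gives a subset of size $N$ on which the color depends only on $k$.

By a diagonal argument, there is a subsequence of values of $N$ along which the color for each $k$ is eventually constant. Let $\mathcal L$ be the union of these limiting colors. Taking subsets of sufficiently late homogeneous sets gives property 1, and property 3 follows from it.

Higman's lemma (Higman, 1952) states that any set of words over a finite alphabet has finitely many minimal elements in the subsequence order. Apply it to the complement of $\mathcal L$. We obtain $K$ such that membership of $w$ in $\mathcal L$ depends only on the set $\mathrm{Sub}(w)$ of its subsequences of length at most $K$.

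Read $w$ from left to right, taking $\mathrm{Sub}$ of the current prefix as the state. The next state is determined by the current state and the next letter. The state can only grow, so it changes at most $Q=4^{K+1}$ times. The positions where it changes cut the rest of $w$ into stretches. Within a stretch the state is constant, and each letter of the stretch leaves that state unchanged. Inserting such letters therefore does not change the final state. ∎

### A.2 Main Argument

Every minimizer $\hat f$ satisfies, almost surely,

$$
J_{n,\lambda}(\hat f)\le J_{n,\lambda}(f^*)=J_{n,0}(f^*),\qquad\text{and}\qquad \mathbb E J_{n,0}(f^*)=R^*.\tag{2}
$$

The same holds for $J^g_{n,\lambda}$, with $g$ in place of $f^*$.

**Case 1: $v_0<\infty$.** By (2), the clean training error of $\hat f$ is at most that of the Bayes rule. Uniform convergence for VC classes gives the limit $0$.

**Case 2: $v_1=\infty$, respectively $v_g=\infty$.** Take the uniform distribution on a witnessing set of size $N$, with noiseless labels $s$, respectively $g$. Some classifier holds, respectively $g$-holds, the sampled points and is wrong on all the others. Its objective is $0$ and its excess risk is at least $1-n/N$. Let $N\to\infty$.

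**Case 3: the middle case, upper bound.** Since $J_{n,0}+J_{n,1}=2J_{n,1/2}$ and the objectives increase with $\lambda$, Theorem 2 and (2) give the limit $0$ at and above the thresholds. For $\lambda=0$ the upper bound is trivial.

For $0<\lambda<1/2$ we have $\ell_\lambda\ge2\lambda\ell_{1/2}$. Theorem 2 and (2) then bound the expected excess risk by $R^*(1/\lambda-2)+o(1)$, uniformly in $P$. The excess risk is also at most $1-2R^*$. Use the first bound when $R^*\le\lambda$ and the second otherwise. This gives $1-2\lambda+o(1)$.

For the label-preserving risk with $0<\lambda<1$, we have $J^g_{n,\lambda}\ge\lambda J^g_{n,1}$. The same argument gives

$$
\min\{R^*(1/\lambda-1),\,1-2R^*\}+o(1)\le\frac{1-\lambda}{1+\lambda}+o(1).
$$

**Case 3: the middle case, lower bound.** Suppose $\lambda$ is below the threshold. Put $\alpha_0=\lambda$ for the usual risk and $\alpha_0=\lambda/(1+\lambda)$ for the label-preserving risk. Fix $\alpha\in(\alpha_0,1/2)$. Draw $x$ uniformly from $S_N$, with $N=n^3$, and flip the label $\eta(x)$ with probability $\alpha$. This distribution is admissible.

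List the sample in the order of $S_N$. By a union bound and the Hoeffding and Dvoretzky–Kiefer–Wolfowitz inequalities, the following hold with probability $1-o(1)$:

- the sample points are distinct;
- every interval $I$ of the sample has $\alpha|I|\pm n^{2/3}$ flipped labels;
- every interval of $S_N$ has probability within $n^{-1/3}$ of its empirical mass.

For the usual risk put $u_i=\lambda$. For the label-preserving risk put $u_i=\lambda$ at unflipped points and $u_i=0$ at flipped points. In both cases $\bar u=\mathbb Eu_i<\alpha$. A classifier that fits the whole sample pays at most $u_i$ at point $i$. Hence a minimizer $\hat f$ has total loss at most $\sum_iu_i$.

Split the word of $\hat f$ on the sample as in Lemma 1. Call a stretch *mixed* if it contains a letter from $\{\mathsf a,\mathsf b\}$ and a letter from $\{\mathsf c,\mathsf d\}$. By properties 2 and 3, all words over the letters of a stretch lie in $\mathcal L$. If a mixed stretch contained $\mathsf a$ or $\mathsf d$, property 1 would then make $v_1$, respectively $v_g$, infinite. So a mixed stretch uses exactly the letters $\mathsf b$ and $\mathsf c$, and each of its points costs at least $u_i$.

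On any other stretch $I$, the classifier misclassifies all the flipped points or all the unflipped points. It pays at least $\alpha|I|-n^{2/3}$ there, whereas $\sum_{i\in I}u_i\le\bar u|I|+n^{2/3}$. Since $Q$ is fixed and $\alpha>\bar u$, these stretches have total length $O(n^{2/3})$. The mixed stretches therefore span intervals of $S_N$ of total probability $1-o(1)$.

Insert the letter $\mathsf c$ at every unsampled point of those intervals. By Lemma 1, some $f'\in\mathcal F$ writes the resulting word. It has the same letters as $\hat f$ on the sample, so it is also a minimizer. It differs from $\eta$ on a set of probability $1-o(1)$, so its excess risk is $(1-2\alpha)(1-o(1))$. Letting $\alpha\downarrow\alpha_0$ gives both claimed limits. ∎

## Appendix B. Proof of Theorem 2

### B.1 Intermediate Results

Let $H\subseteq\{-1,1,*\}^m$ be nonempty, with $m\le n$. A set of indices is shattered if $H$ realizes every sign pattern on it. Assume that shattered sets have size at most $v$, where $1\le v\le n$. Let $\sigma$ be uniform on $\{-1,1\}^m$.

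We use two standard facts. By Sauer's lemma, the number of full sign patterns that $H$ realizes on a set $W$ is at most $\sum_{r\le v}\binom{|W|}r$. Also, for integers $a\ge1$, we have $\sum_{r\le av}\binom nr\le e^{avL(v)}$.

The first lemma is due to Alon et al. (2021). We include their argument to record the dependence on $n/v$.

**Lemma 2.** *There is $T\subseteq\{-1,1\}^m$ with $\log|T|\le\beta:=3vL(v)^2$ such that every $h\in H$ agrees with some $t\in T$ wherever $h_i\ne *$.*

*Proof.* Let $s(H')$ be the number of sets shattered by $H'$, and let $H'_{i,b}=\{h\in H':h_i=b\}$. A set shattered by $H'_{i,1}$ or $H'_{i,-1}$ omits $i$. If both shatter it, then $H'$ also shatters it with $i$ added. Hence $s(H')\ge s(H'_{i,1})+s(H'_{i,-1})$.

Given $h$, start with $H'=H$ and scan the indices. At index $i$, let $b$ maximize $s(H'_{i,b})$, with a fixed rule for ties. Set $t_i=b$, unless $h_i=-b$. In that case make a *correction*: set $t_i=-b$ and replace $H'$ by $H'_{i,-b}$.

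Each correction at least halves $s(H')$, which stays positive because $h\in H'$. So there are at most $vL(v)/\log2$ corrections. Their positions determine $t$, which gives the bound. ∎

The next lemma avoids the extra logarithm of Lemma 2. Define

$$
k(h)=\#\{i:\sigma_i=-1,\ h_i=-1\},\qquad j(h)=\#\{i:\sigma_i=1,\ h_i\ne1\}.
$$

**Lemma 3.** *For $\kappa\in(0,1]$,*
$$\mathbb E\max_{h\in H}e^{\kappa[(1-\kappa)k(h)-j(h)]}\le\sum_{r\le v}\binom mr.$$

*Proof.* Put $a=e^{\kappa(1-\kappa)}-1$ and $b=1-e^{-\kappa}$. Then $0\le a\le b$, because

$$e^{\kappa(1-\kappa)}+e^{-\kappa}=2e^{-\kappa^2/2}\cosh(\kappa-\kappa^2/2)\le2.$$

The exponential is a product over $i$. The factor is $1+a\,\mathbb I(h_i=\sigma_i)$ if $\sigma_i=-1$, and $(1-b)+b\,\mathbb I(h_i=\sigma_i)$ if $\sigma_i=1$. Expanding the product, its maximum over $h$ is at most

$$
\sum_{W\subseteq[m]}b^{|W|}\,\mathbb I(H\text{ realizes }\sigma\text{ on }W)\prod_{i\notin W}\big(1-b\,\mathbb I(\sigma_i=1)\big).
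$$

Let $N(W)$ be the number of sign patterns realized on $W$. The expectation of this sum is

$$\sum_WN(W)(b/2)^{|W|}(1-b/2)^{m-|W|}\le\max_WN(W).$$

Sauer's lemma completes the proof. ∎

For $t\in T$, let $j_t=\min_{h\in H}\#\{i:\sigma_i=t_i\ne h_i\}$.

**Lemma 4.** *For $\theta\in(0,1]$,*
$$\mathbb E\max_{t\in T}\big[\tfrac12\langle\sigma,t\rangle-\theta j_t\big]\le C\big(\sqrt{vn}+\beta/\theta\big).$$
*Consequently,*
$$\mathbb E\max_{h\in H}\#\{i:h_i=\sigma_i\}\le m/2+C\sqrt{vn}.\tag{3}$$

Zou (2026) and Alon et al. (2026) recently obtained optimal rates for related problems on partial classes, and we claim no priority for (3). Theorem 3 needs the first inequality with small $\theta$. Step 2 below adapts the packing argument of Dudley (1978).

*Proof.* Let $W_\rho$ contain each index independently with probability $\rho$. Let $q_\rho(t)>0$ be the probability that $H$ realizes $t$ on $W_\rho$, and put $\pi(t)=-\log q_{1/4}(t)$.

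**Step 1: $j_t$ controls $\pi(t)$.** Keep each index with $\sigma_i=t_i$ with probability $1/2$. The resulting set is distributed as $W_{1/4}$. Given $\sigma$, it avoids the $j_t$ offending indices of a best $h$ with probability $2^{-j_t}$. Thus $\mathbb Ee^{-j_t}\le\mathbb E2^{-j_t}\le e^{-\pi(t)}$. Summing over $t$ and applying Jensen's inequality gives

$$\mathbb E\max_t(\pi(t)-j_t)\le\beta.\tag{4}$$

**Step 2: packing.** Let $128\beta\le\Delta\le n$, and put

$$T_\Delta=\{t\in T:\pi(t)\le\Delta/16\},\qquad u=v\log(en/\Delta)\in[v,\beta].$$

We claim that every subset of $T_\Delta$ with pairwise Hamming distances at least $\Delta$ has size at most $e^{32u}$.

Let $r=\lfloor\Delta/(128u)\rfloor\ge1$, $\rho=1/(4r)$, and $s=\rho\Delta\in[32u,64u]$. A union of $r$ independent copies of $W_\rho$ has density at most $1/4$, so $q_{1/4}(t)\le q_\rho(t)^r$. Hence $q_\rho(t)\ge e^{-s/4}$ on $T_\Delta$.

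Suppose there were $N=\lceil e^{s/2}\rceil$ separated vectors. Any two coincide on $W_\rho$ with probability at most $e^{-s}$. The expected number of distinct sign patterns realized by $H$ on $W_\rho$ would then be at least

$$Ne^{-s/4}-\binom N2e^{-s}\ge e^{s/4}-1\ge e^{8u}-1.$$

By Sauer's lemma and $\rho n\ge v$, this expectation is at most

$$\sum_{a\le v}\binom ma\rho^a\le\Big(\frac{e\rho n}v\Big)^v\le\big(64(en/\Delta)^2\big)^v\le e^{7u}.$$

This is a contradiction, and the claim follows.

**Step 3: chaining.** Let $\Delta_l=n2^{-l}$. For each $l\ge0$ with $\Delta_l\ge128\beta$, fix a maximal $\Delta_l$-separated subset of $T_{\Delta_l}$.

Let $l(t)$ be the largest $l\ge0$ with $\Delta_l\ge\max\{128\beta,16\pi(t)\}$, or $-1$ if there is none. For $0\le l\le l(t)$, choose $t^l$ in the $l$-th subset within distance $\Delta_l$ of $t$. Let $t^{-1}$ be the all-ones vector. The Hamming distance $\nu(t)$ between $t$ and $t^{l(t)}$ is at most $256\beta+32\pi(t)$.

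The links $(t^l-t^{l-1})/2$ have squared norm at most $3\Delta_l$ and take at most $e^{64v(l+1)}$ values. By the sub-Gaussian maximal inequality, their total expected contribution is at most

$$C\sum_{l\ge0}\sqrt{\Delta_l\,v(l+1)}\le C\sqrt{vn}.$$

For the remainder $w_t=(t-t^{l(t)})/2$, we have $\mathbb E\exp(a\langle\sigma,w_t\rangle-a^2\nu(t)/2)\le1$. Taking $a=\theta/16$ gives

$$\mathbb E\max_t\big[\langle\sigma,w_t\rangle-\theta\nu(t)/32\big]\le16\beta/\theta.$$

Now $\theta\nu(t)/32\le8\beta+\theta\pi(t)$ and $\mathbb E\langle\sigma,t^{-1}\rangle=0$. Together with (4), these bounds prove the first inequality.

If $t$ extends $h$, then $h$ agrees with $\sigma$ in at most $m/2+\frac12\langle\sigma,t\rangle-j_t$ places. Taking $\theta=1$ and using $\beta\le C\sqrt{vn}$ gives (3). ∎

### B.2 Main Argument

For points $x_1,\dots,x_m\in\mathcal X$ and signs $t_1,\dots,t_m$, let $H^t$ consist of the vectors

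$$
h_i=\begin{cases}1&f\text{ holds }(x_i,t_i),\\-1&f(x_i)\ne t_i,\\ *&\text{otherwise,}\end{cases}\qquad f\in\mathcal F.
$$

Splitting a shattered set according to $t_i$ shows that its size is at most $2v_1$.

Let $\eta$ be a Bayes rule. We generate the labels as follows. With probability $|2P(y=1|x)-1|$, call the example a *signal* example and set $y=\eta(x)$. Otherwise call it a *noise* example and choose $y$ uniformly. The number $m$ of noise examples has mean $2nR^*$. Moreover, $R(f)-R^*$ is the probability of drawing a signal example that $f$ does not fit.

**Signal examples.** Let $M(f)$ count the signal examples that $f$ does not hold. We claim that

$$
\begin{aligned}
\mathbb E\sup_f\big[n(R(f)-R^*)-M(f)\big]&\le C\sqrt{v_1n},\\
\mathbb E\sup_f\big[n(R(f)-R^*)-2M(f)\big]&\le Cv_1L(v_1).
\end{aligned}\tag{5}
$$

We use symmetrization with an offset, as in Liang et al. (2015). By Jensen's inequality, we may replace $n(R(f)-R^*)$ by the number of signal examples that $f$ does not fit in an independent sample. Exchange the $i$-th examples of the two samples when $\sigma_i=-1$, and take the supremum separately over the terms from each sample.

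For the coefficient $a\in\{1,2\}$ of $M(f)$, this gives the upper bound $2\,\mathbb E\max_h[k(h)-a\,j(h)]$. Here $h$ ranges over $H^t$ on the signal points, with $t_i=\eta(x_i)$. For $a=1$, note that

$$k(h)-j(h)=\#\{i:h_i=\sigma_i\}-\#\{i:\sigma_i=1\},$$

and apply (3). For $a=2$, apply Lemma 3 with $\kappa=1/2$ and Jensen's inequality. This proves (5).

**Noise examples.** Condition on the inputs and on which examples are noise. Write the noise examples as $(x_i,\sigma_i)_{i\le m}$, and put

$$\Gamma_\lambda=\max_{f\in\mathcal F}\Big[\frac m2-\sum_{i\le m}\ell_\lambda(f;x_i,\sigma_i)\Big].$$

Let $h^+$ and $h^-$ be the vectors of $f$ in $H^t$ for $t\equiv1$ and $t\equiv-1$. Checking both labels gives

$$2\ell_{1/2}(f;x_i,\sigma_i)=\mathbb I(h^+_i\ne\sigma_i)+\mathbb I(h^-_i\ne-\sigma_i).$$

Two applications of (3) yield $\mathbb E\Gamma_{1/2}\le C\sqrt{v_1n}$.

**Combining the bounds.** For $\lambda\ge1/2$ and every $f$,

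$$nJ_{n,\lambda}(f)\ge\tfrac12M(f)+\tfrac m2-\Gamma_\lambda.\tag{6}$$

Take $\lambda=1/2$ and multiply by $2$. The first line of (5) and $\mathbb Em=2nR^*$ then give part 1.

For part 2, take $\eta=g$ and $t_i=g(x_i)$, and replace "holds" by "$g$-holds" in the definitions of $H^t$ and $M$. Shattered sets now have size at most $v_g$. At $\lambda=1$, the loss on $(x_i,y_i)$ is at least $\mathbb I(h_i\ne y_ig(x_i))$. By (3),

$$nJ^g_{n,1}(f)\ge M(f)+m/2-\Gamma\quad\text{for all }f,$$

where $\mathbb E\Gamma\le C\sqrt{v_gn}$. The first line of (5) holds with $v_g$ by the same proof, and part 2 follows. ∎

## Appendix C. Proof of Theorem 3

**Part 1.** Take the uniform distribution on a set of size $v=v_2$ as in Definition 1. Flip the label $1$ with probability $(1-\gamma)/2$, where $\gamma=\frac13\sqrt{v/n}$. Some classifier holds the majority sample label at every point, with ties resolved as $-1$. It minimizes the clean error and pays no adversarial penalty, so it is a minimizer for every $\lambda$.

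Fix a point. If its label were unbiased, it would be assigned $-1$ with probability at least $1/2$. The Kullback–Leibler divergence from the actual law of the sample to that modified law is at most $n\gamma^2/v=1/9$. By Pinsker's inequality, the point is assigned $-1$ with probability at least $1/4$. The expected excess risk is therefore at least $\gamma/4$.

The same proof gives the bound for $\mathcal E_n^g$. Use a set witnessing $v_g$ and flip the labels of $g$. Choose a classifier that $g$-holds the points where $g$ has a strict majority and differs from $g$ at the others.

For the term $v_1/n$, we may assume $v_1\ge2$. On a witnessing set, give $v_1-1$ points mass $1/n$ each and the last point the remaining mass. Let all labels be $s$. A classifier that holds the sampled points and is wrong on the others has objective $0$. Its expected excess risk is at least

$$\frac{v_1-1}n\Big(1-\frac1n\Big)^n\ge\frac{v_1}{8n}.$$

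**Part 2.** This follows from Theorem 2, inequality (2), and monotonicity of the objectives in $\lambda$.

**Part 3.** The argument uses only $J_{n,\lambda}(\hat f)\le J_{n,0}(f^*)$, so by monotonicity we may assume $\lambda\le1$. We sharpen the bound on $\Gamma_\lambda$.

On the noise points, associate with each $f$ the vector whose $i$-th entry is the label that $f$ holds at $x_i$, or $*$ if there is none. These vectors shatter at most $v_2$ indices. Let $T$ and $\beta=3v_2L(v_2)^2$ be given by Lemma 2. For $t\in T$ and $f\in\mathcal F$, define

$$
\begin{aligned}
j&=\#\{i:\sigma_i=t_i,\ f\text{ does not hold }(x_i,t_i)\},\\
j'&=\#\{i:\sigma_i=t_i,\ f(x_i)\ne t_i\},\\
k&=\#\{i:\sigma_i\ne t_i,\ f(x_i)\ne t_i\}.
\end{aligned}
$$

Then $j\ge j_t$ and $j\ge j'$. If $t$ extends the vector of $f$, then $f$ holds no example with $\sigma_i\ne t_i$. In that case

$$
\frac m2-\sum_i\ell_\lambda(f;x_i,\sigma_i)=\tfrac12\langle\sigma,t\rangle+(1-\lambda)(k-j')-\lambda j.\tag{7}
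$$

With $\kappa=2\lambda-1$, the right side is at most

$$\big[\tfrac12\langle\sigma,t\rangle-\tfrac\kappa2j_t\big]+\tfrac12\big[(1-\kappa)k-j\big].$$

Lemma 4 bounds the expected maximum of the first bracket. For the second, apply Lemma 3 to $H^t$ with the uniform signs $\sigma_it_i$, sum over $t\in T$, and use Jensen's inequality. This gives

$$\mathbb E\max_{t,f}\big[(1-\kappa)k-j\big]\le\frac{\beta+2v_1L(v_1)}\kappa.$$

Consequently,

$$\mathbb E\Gamma_\lambda\le C\Big(\sqrt{v_2n}+\frac{\beta+v_1L(v_1)}\kappa\Big).$$

By (2) and (6), the supremum of $M(\hat f)$ over minimizers has expectation at most $2\,\mathbb E\Gamma_\lambda$. The second line of (5) finishes the proof.

**Part 4.** Put $\kappa'=\lambda/(2-\lambda)\ge\lambda/2$. Using $j\ge(j_t+j')/2$, the right side of (7) is at most

$$\big[\tfrac12\langle\sigma,t\rangle-\tfrac\lambda2j_t\big]+(1-\tfrac\lambda2)\big[(1-\kappa')k-j'\big].$$

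Apply Lemma 3 to the vectors $(t_if(x_i))_{i\le m}$, which shatter at most $v_0$ indices. As in part 3,

$$\mathbb E\Gamma_\lambda\le C\Big(\sqrt{v_2n}+\frac{\beta+v_0L(v_0)}\lambda\Big).$$

Let $M_0(f)$ count the signal examples that $f$ does not fit. Then $nJ_{n,\lambda}(f)\ge M_0(f)+m/2-\Gamma_\lambda$. The proof of (5), with each ball replaced by its center, gives (5) for $M_0$ and $v_0$. We conclude as in part 3. ∎

## Appendix D. Proof of Theorem 4

**Part 1.** Take the uniform distribution on the shattered set $S$, with $P(y=-1|x)=\alpha=(1-\delta)/2$. Let $\hat\alpha$ be the fraction of negative labels in the sample. Choose $f_0\in\mathcal F$ that takes a majority label at each sampled point and is $-1$ on the rest of $S$.

A classifier $f$ that is not constant on $S$ holds no point of $S$, so

$$J_{n,\lambda}(f)=\lambda+(1-\lambda)J_{n,0}(f)\ge\lambda+(1-\lambda)J_{n,0}(f_0)\ge J_{n,\lambda}(f_0).$$

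A classifier that is constant on $S$ pays at least $\min\{\hat\alpha,1-\hat\alpha\}$. Since $\alpha=\lambda+\delta/2$, the classifier $f_0$ is a minimizer whenever $|\hat\alpha-\alpha|\le\delta/4$ and $J_{n,0}(f_0)\le\delta/4$.

Only repeated sample points can be misclassified by $f_0$, so $\mathbb EJ_{n,0}(f_0)\le n/N$. By the Chebyshev and Markov inequalities, both events hold with probability at least

$$1-\frac4{n\delta^2}-\frac{4n}{\delta N}\ge\frac12.$$

The excess risk of $f_0$ is at least $\delta(1-n/N)\ge\delta/2$. This proves the first claim.

For the second claim, let $\mathcal X$ consist of $S$ and one point at distance more than $2\epsilon$ from $S$. Take all measurable classifiers, so that $v_0=N+1$ and $v_1=v_2=2$. Give the distribution above total mass $\delta N/(32n)$, and put the rest on the extra point with label $1$.

The objective separates over the two parts. For $N\ge1024/\delta^3$, Chebyshev's inequality shows that the number of samples in $S$ lies in $[16/\delta^2,\delta N/16]$ with probability at least $1/2$. Conditioning on this number and applying the first argument gives excess risk at least $c\delta^2N/n$.

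**Part 2.** In $\mathbb R^{D+1}$, let $\mathcal X$ be the union of the segments

$$S_a=\{r e_a:0.8\epsilon\le r\le0.9\epsilon\},\qquad a=0,\dots,D.$$

Each ball $B(x)$ with $x\in\mathcal X$ contains the origin and its own segment, and meets no other segment. Hence $v_2=1$ and $v_1=D+1$.

Let $\kappa=2\lambda-1$ and $\mu=\min\{pn/D,\kappa^{-2}\}$, where $p$ is a small absolute constant chosen below. We may assume that $\mu$ exceeds a large absolute constant. For the first term this follows from $n\ge CD$. If $\kappa$ is bounded below, the claim already follows from Theorem 3(1).

For $a\ge1$, spread mass $\mu/n$ uniformly over $S_a$, with $P(y=-1|x)=(1-\gamma)/2$ and $\gamma=\mu^{-1/2}$. Put the remaining mass on $S_0$, with label $1$. The constant $1$ is a Bayes rule with margin.

Let $N_a$ and $N_a^-$ count all samples and negative samples in $S_a$, and let $A_a=\{N_a^->\lambda N_a\}$. For $a\ge1$, we have $N_a\in[\mu/2,2\mu]$ with probability at least $1/2$. Given such a value, $\lambda N_a$ exceeds the conditional mean of $N_a^-$ by

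$$(\kappa+\gamma)N_a/2\le\sqrt{2N_a}.$$

This is a bounded number of standard deviations. The Berry–Esseen theorem gives $\Pr(A_a)\ge c_0$ for an absolute constant $c_0$. Set $p=c_0/6$. By Markov's inequality, the event $E=\{N_0\ge2n/3\}$ fails with probability at most $c_0/2$.

On $E$, a classifier with $f(0)=-1$ has total loss at least $N_0/2\ge n/3$. This is no better than the constant $1$, so it suffices to minimize over classifiers with $f(0)=1$. Such a classifier is either identically $1$ on $S_a$ or holds no point of $S_a$. It therefore pays at least $\min\{N_a^-,\lambda N_a\}$ there.

Almost surely, one classifier attains all these minima. On each segment where $A_a$ occurs, let it be $-1$ except at the positive samples, and let it be $1$ everywhere else. It is a minimizer on $E$, so

$$\mathcal E_n(\lambda)\ge\sum_{a=1}^D\Pr(A_a\cap E)\,\frac{\mu\gamma}n\ge\frac{c_0D\sqrt\mu}{2n}.$$

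Substituting the value of $\mu$ gives the claim. ∎

## Appendix E. Proof of Theorem 5

**Reduction to the $0/1$ loss.** We use the level-set method for total variation (Chambolle, 2005), which Bungert et al. (2023) applied to adversarial training. For a measurable set $A$, define

$$
\begin{aligned}
J_+(A)&=\frac1n\sum_{y_i=1}\big[(1-\lambda)\mathbb I(x_i\notin A)+\lambda\mathbb I(B(x_i)\not\subseteq A)\big],\\
J_-(A)&=\frac1n\sum_{y_i=-1}\big[(1-\lambda)\mathbb I(x_i\in A)+\lambda\mathbb I(B(x_i)\cap A\ne\emptyset)\big].
\end{aligned}
$$

Both functions are submodular and take finitely many values. Also, $J_+$ is decreasing in $A$ and $J_-$ is increasing. Put $\Psi_t=J_++e^tJ_-$. Then $\Psi_0(A)$ is the value of $J_{n,\lambda}$ for the classifier with positive set $A$. Since

$$\phi(u)=\int_u^\infty\frac{dt}{1+e^t},\qquad \phi(-u)=\int_{-\infty}^u\frac{e^t\,dt}{1+e^t},$$

the objective (1) equals

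$$\int_{\mathbb R}\frac{\Psi_t(\{f>t\})}{1+e^t}\,dt.$$

Suppose $s<t$, the set $A$ minimizes $\Psi_s$, and the set $A'$ minimizes $\Psi_t$. Submodularity gives $\Psi_s(A\cap A')\le\Psi_s(A')$. Since also $J_-(A\cap A')\le J_-(A')$, the set $A\cap A'$ minimizes $\Psi_t$.

The real line splits into finitely many intervals, on each of which the functions $\Psi_t$ have a common minimizer. Taking successive intersections makes these minimizers nested. They are then the superlevel sets of a score, except at finitely many levels. Thus (1) has a minimizer. Moreover, for every minimizer $f$, the set $\{f>t\}$ minimizes $\Psi_t$ for almost every $t$.

Choose such levels $t_l\downarrow0$. Then $J_-(\{f>t_l\})\to J_-(\{f>0\})$, while $J_+(\{f>0\})\le J_+(\{f>t_l\})$. Since $\min_A\Psi_t(A)$ is continuous in $t$, the set $\{f>0\}$ minimizes $\Psi_0$. Theorem 1 now gives the upper bound $(1-2\lambda)_+$.

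**Lower bound.** Let $\lambda<\alpha<1/2$. Draw $x$ uniformly from a ball in $\mathcal X$ of diameter at most $\epsilon$, with $P(y=-1|x)=\alpha$. With probability tending to one, the fraction $\hat\alpha$ of negative labels lies in $(\lambda,1/2)$.

For any score $f$, put $u=\max_if(x_i)$ and $w=\min_if(x_i)$. Every ball $B(x_i)$ contains the whole sample, so (1) is at least

$$
\big[(1-\lambda)(1-\hat\alpha)\phi(u)+\lambda\hat\alpha\,\phi(-u)\big]+\big[\lambda(1-\hat\alpha)\phi(w)+(1-\lambda)\hat\alpha\,\phi(-w)\big].
$$

The two brackets are minimized at

$$
u^*=\log\frac{(1-\lambda)(1-\hat\alpha)}{\lambda\hat\alpha}>0,\qquad w^*=\log\frac{\lambda(1-\hat\alpha)}{(1-\lambda)\hat\alpha}<0,
$$

with infinite values when $\lambda=0$. The score equal to $u^*$ at the positive samples and $w^*$ elsewhere attains this bound, so it is a minimizer. It is negative almost everywhere, so its excess risk is $1-2\alpha$. Letting $\alpha\downarrow\lambda$ completes the proof. ∎
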